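\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\weak}{\overset{*}{\rightharpoonup}}

\begin{document}

\title{\textbf{The Value of a Vaccination Game with Discontinuous Flux}}
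\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-sum vaccination game of Garavello, Rossi and Sylla, governed by a transport equation coupled with an ODE, when the flux is discontinuous in space. We assume that the flux is piecewise Lipschitz and affine in the controls, that the players push in opposite directions, and that the sign of each jump does not depend on the controls. The state equation may then have a continuum of solutions with the same smooth datum.

We prove that, for every integrable nonnegative datum, the game nevertheless has a value. This value does not depend on the choice among solutions, it is the limit of the values of the regularized games, and it is characterized by a comparison principle for a discontinuous Hamilton-Jacobi-Isaacs equation on a space of measures. For the model flux, in which each player acts on a finite union of intervals, the result is sharp: the limit is independent of the smoothing, for all parameters and data, if and only if the two sets share no interior left endpoint and no interior right endpoint.
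\end{abstract}

\section{Introduction}

We consider the two-person zero-sum game introduced in~\cite{GRS} to describe a contest between a health authority and anti-vaccine groups. Its state solves
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\partial_t S+\partial_\xi\big(g(\xi,u_1,u_2)S\big)&=-(f(\xi)+\alpha(I))S, && t>0,\ \xi\in(0,1),\\
\dot I&=-\beta I+\alpha(I)\int_0^1S(t,\xi)\dd\xi, && t>0.
\end{aligned}\right.
\end{equation}
The susceptible population $S$ is structured by its inclination $\xi$ to be vaccinated, and $I$ is the infected population. The rates of vaccination, infection and removal are $f$, $\alpha$ and $\beta$. The authority chooses $u_1\in[0,M_1]$ and its opponent chooses $u_2\in[0,M_2]$. Player $i$ addresses an audience $A_i\subseteq[0,1]$, which leads in~\cite[Remark~2.2]{GRS} to the model flux
\begin{equation}\label{eq:model}
g(\xi,u_1,u_2)=\xi(1-\xi)\Big(\xi-\frac12+(1-\lambda)\frac{u_1}{M_1}\1_{A_1}(\xi)-\lambda\frac{u_2}{M_2}\1_{A_2}(\xi)\Big),\qquad \lambda\in(0,1).
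\end{equation}
Since~\eqref{eq:model} is discontinuous, the analysis in~\cite{GRS} applies only after smoothing it. For a smooth flux, the lower and upper values are shown there to be viscosity solutions of Isaacs equations, and their equality is left open. The smoothing has no meaning in the model, so there is a more basic question: does~\eqref{eq:model} define a game at all, or does the outcome depend on the arbitrary smoothing?

The state equation suggests a negative answer. A downward jump of $g$ can collapse a smooth density into a Dirac mass. The players can carry this mass to an upward jump, from which it may leave in either direction. Thus solutions are not unique, and for fixed controls different smoothings give different limiting costs (Proposition~\ref{prop:ill}).

Our main result is that the game is well posed all the same. Let $g$ be piecewise Lipschitz and affine in the controls, let the players push in opposite directions, and let each jump have a sign independent of the controls. For every datum with no mass on the upward jumps, the game has a value, which is the same whichever player selects the solution. It is the limit of the lower and upper values of all regularized games (Theorem~\ref{th:value}). It is also the only viscosity solution of an Isaacs equation with discontinuous Hamiltonian, with no junction condition and no controllability assumption (Theorem~\ref{th:HJ}). For~\eqref{eq:model}, with finite unions of intervals, the sign condition means that $A_1$ and $A_2$ have no common left endpoint and no common right endpoint in $(0,1)$. Whenever it fails, there are parameters for which the limit depends on the smoothing (Theorem~\ref{th:sharp}). The case without jumps shows that every smoothing of~\eqref{eq:model} yields a game with a value. We do not claim this for the more general, non affine, fluxes allowed in~\cite{GRS}.

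The proof has two main ingredients. The first is an explicit non-anticipating increase of a control, of arbitrarily small cost. Suppose that a player increases his own control in this way, and plans as if his opponent did the same. Then every characteristic of the real system lies on his side of every characteristic of the planned one (Lemma~\ref{lem:order}). The second is that more vaccination never increases $\int_0^tI$, for an arbitrary Lipschitz infection rate, monotone or not (Lemma~\ref{lem:SIR}). Together they give a one-sided stability estimate, which replaces uniqueness of trajectories in the rest of the theory.

The construction of a value through discrete games and shifted controls goes back to Varaiya and Lin~\cite{VL}, Friedman~\cite{Fr}, and Elliott and Kalton~\cite{EK}. Kryazhimskii~\cite{Kr} treated continuous non Lipschitz dynamics, assuming uniqueness of the relaxed motions. Infinite-dimensional games are studied for instance in~\cite{BCM,BGK,CQ,KSS}, always with a well posed state equation. Discontinuous Hamilton-Jacobi equations in finite dimension are the subject of~\cite{BBC,BC,LS}; there Ishii's solutions are in general not unique, and junction conditions are used to select one. Transport by one-sided Lipschitz fields is well understood~\cite{BJ,LSe,PR}, but~\eqref{eq:model} has jumps of both signs. For multi-group models with mass action incidence, monotonicity with respect to vaccination was proved by Penn and Donnelly~\cite{PD}. We borrow the superposition principle from~\cite{BCF} and the proximal aiming construction from~\cite{CLS,KS}.

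Section~\ref{sec:frame} contains the definitions and the statements. All proofs are in Section~\ref{sec:proofs}.

\section{General framework}\label{sec:frame}

We write $\R^+=[0,\infty)$, $u=(u_1,u_2)$, $M=(M_1,M_2)$ and $Q=[0,M_1]\times[0,M_2]$. The constants $M_1,M_2,\beta,\kappa,\theta$ are positive.

\subsection{Basic definitions and assumptions}

The controls belong to $\cU_i=\mathbf L^\infty(\R^+;[0,M_i])$, and $\cU=\cU_1\times\cU_2$. The assumptions on $\alpha$ and $f$ are those of~\cite{GRS}.
\begin{itemize}[leftmargin=3em]
\item[\textbf{($\alpha$)}] $\alpha\colon\R^+\to\R^+$ is Lipschitz and $\alpha(0)=0$.
\item[\textbf{(F)}] $f\colon[0,1]\to[0,1]$ is Lipschitz and nondecreasing, with $f(0)=0$ and $f(1)=1$.
\item[\textbf{(D)}] $g(\xi,u)=a_0(\xi)+u_1a_1(\xi)-u_2a_2(\xi)$, and there is a finite, possibly empty, set $D\subset(0,1)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $a_0,a_1,a_2$ are Lipschitz on each component of $[0,1]\setminus D$ and vanish at $0$ and $1$;
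\item $a_1\ge0$ and $a_2\ge0$;
\item $D$ is the disjoint union of $D^+$ and $D^-$, where the jump $j_z(u)=g(z+,u)-g(z-,u)$ satisfies $\pm j_z(u)\ge0$ for all $z\in D^\pm$ and all $u\in Q$.
\end{enumerate}
\end{itemize}
In~\eqref{eq:model}, each $A_i$ is always a finite union of pairwise disjoint closed intervals of positive length. Consider the condition
\begin{itemize}[leftmargin=3em]
\item[\textbf{(A)}] No point of $(0,1)$ is a left endpoint of both $A_1$ and $A_2$, or a right endpoint of both.
\end{itemize}
Under \textbf{(A)}, the flux~\eqref{eq:model} satisfies \textbf{(D)}. The set $D^+$ consists of the left endpoints of $A_1$ and the right endpoints of $A_2$ that lie in $(0,1)$.

Mass can concentrate, so we work with positive measures $S$ on $[0,1]$, and we set $|S|=S([0,1])$. Fix an arbitrary $K>0$ and let
\[
\cX=\{Y=(S,I):\ S\ge0,\ I\ge0,\ |S|+I\le K\},\qquad \cX_o=\{(S,I)\in\cX:\ S(D^+)=0\}.
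\]
Every nonnegative datum in $\mathbf L^1\times\R$ belongs to $\cX_o$ for $K$ large. The set $\cX$ is compact in the Hilbert space $\E=\mathbf H^3(0,1)^*\times\R$, whose norm $\|\cdot\|$ induces on $\cX$ the weak convergence of measures. For a bounded Borel velocity $b\colon[0,1]\to\R$, define $F(Y,b)\in\E$ by
\[
\langle F(Y,b),(p,q)\rangle=\int\big[b\,p'-(f+\alpha(I))p\big]\dd S+\big(\alpha(I)|S|-\beta I\big)q,\qquad (p,q)\in\mathbf H^3(0,1)\times\R.
\]
For $\eps\ge0$, let $G_\eps(\xi,u)$ be the smallest closed interval containing the one-sided limits $g(\zeta\pm,u)$ for all $\zeta\in[0,1]$ with $|\zeta-\xi|\le\eps$. Thus $G_0=[\underline g,\overline g]$ is Filippov's convexification~\cite{Fi}, and $G_0=\{g\}$ outside $D$.

\begin{definition}\label{def:sol}
Let $Y_o\in\cX$, $u\in\cU$ and $\eps\ge0$. A Borel map $Y\colon\R^+\to\cX$ is an \emph{$\eps$-solution} with datum $Y_o$ and controls $u$ if there is a Borel function $b$ such that $b(t,\xi)\in G_\eps(\xi,u(t))$ for a.e.\ $t$ and all $\xi$, and
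\[
\Big\|Y(t)-Y_o-\int_0^tF\big(Y(s),b(s,\cdot)\big)\dd s\Big\|\le\eps\qquad\text{whenever }\eps t\le1.
\]
A $0$-solution is called a \emph{solution} to~\eqref{eq:sys}.
\end{definition}

The class of $\eps$-solutions increases with $\eps$. An $\eps$-solution with datum $Y_o'$ is an $(\eps+\|Y_o'-Y_o\|)$-solution with datum $Y_o$.

\begin{definition}
A \emph{regularization} of $g$ is a sequence $g_n\in\mathbf C^0([0,1]\times Q)$ such that each $g_n$ is Lipschitz in $\xi$, uniformly in $u$, vanishes at $\xi=0,1$, and satisfies
\[
\operatorname{dist}\big(g_n(\xi,u),G_{\delta_n}(\xi,u)\big)\le\delta_n\quad\text{on }[0,1]\times Q,\qquad\text{with }\delta_n\to0.
\]
A \emph{smoothing} of~\eqref{eq:model} is a sequence obtained by replacing each $\1_{A_i}$ with functions $\chi_{i,n}\in\mathbf C^2([0,1];[0,1])$ that equal $\1_{A_i}$ outside the $\delta_n$-neighborhood of $\partial A_i\cap(0,1)$, with $\delta_n\to0$.
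\end{definition}

\begin{remark}\label{rmk:reg}
Under \textbf{(A)}, the functions $\1_{A_1}$ and $-\1_{A_2}$ never have jumps of opposite sign at the same point. Hence every smoothing is a regularization.

The system with flux $g_n$ has a unique solution, given by characteristics. Projecting $g_n$ on $G_{\delta_n}$, we see that it is an $O(\sqrt{\delta_n})$-solution to~\eqref{eq:sys}, uniformly in the controls. Likewise, a diffusion term $\nu\int\xi(1-\xi)p''\dd S$ in the weak formulation produces $O(\sqrt\nu)$-solutions.
\end{remark}

\subsection{Analytical Results}

As in~\cite{GRS}, the first player minimizes and the second player maximizes
\begin{equation}\label{eq:cost}
\int_0^\infty\e^{-\theta t}\ell(I(t),u(t))\dd t,\qquad \ell(I,u)=\kappa(I+u_1)-u_2-\int_0^1g(\xi,u)\dd\xi.
\end{equation}
Let $\cF_\eps^+(Y_o,u)$ and $\cF_\eps^-(Y_o,u)$ be the supremum and the infimum of~\eqref{eq:cost} over all $\eps$-solutions with datum $Y_o$ and controls $u$. The negative results, and only these, use the following assumption.
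\begin{itemize}[leftmargin=3em]
\item[\textbf{(P)}] $f$ is strictly increasing and $\alpha(I)>0$ for $I>0$.
\end{itemize}
The state equation is already ill posed for the sets drawn in~\cite[Figure~2]{GRS}, which satisfy~\textbf{(A)}.

\begin{proposition}\label{prop:ill}
Assume \textup{\textbf{($\alpha$)}-\textbf{(F)}-\textbf{(P)}}. Let $g$ be given by~\eqref{eq:model} with $A_1=[0.1,0.666]$, $A_2=[0.45,0.85]$ and $\lambda=1/2$. Let $I_o>0$, and let $S_o\ge0$ be smooth, nonzero and compactly supported in $(0.1,0.45)$. Then there is $u\in\cU$ for which~\eqref{eq:sys} has a continuum of solutions and $\cF_0^-(Y_o,u)<\cF_0^+(Y_o,u)$. For this $u$, there are two smoothings whose costs converge to different limits.
\end{proposition}

\begin{definition}
A map $\cS_1\colon\cU_2\to\cU_1$ is a \emph{non-anticipating strategy} if, for all $t\ge0$, the restriction of $\cS_1(u_2)$ to $[0,t]$ depends only on that of $u_2$ to $[0,t]$. It has a \emph{delay} if, for some $\delta>0$, the same is true of its restriction to $[0,t+\delta]$. The definitions for the second player are symmetric. The sets of non-anticipating strategies of the two players are denoted by $\Gamma$ and $\Delta$.
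\end{definition}

Depending on which player selects the solution, there are two lower and two upper values:
\[
V^\pm(Y_o)=\inf_{\cS_1\in\Gamma}\,\sup_{u_2\in\cU_2}\cF_0^\pm(Y_o,\cS_1(u_2),u_2),\qquad
U^\pm(Y_o)=\sup_{\cS_2\in\Delta}\,\inf_{u_1\in\cU_1}\cF_0^\pm(Y_o,u_1,\cS_2(u_1)).
\]

\begin{theorem}\label{th:value}
Assume \textup{\textbf{($\alpha$)}-\textbf{(F)}-\textbf{(D)}}. System~\eqref{eq:sys} has a solution for every datum in $\cX$ and every $u\in\cU$. There is a continuous function $W\colon\cX_o\to\R$ such that, for every $Y_o\in\cX_o$:
\begin{enumerate}[label=(\roman*)]
\item $V^-(Y_o)=V^+(Y_o)=U^-(Y_o)=U^+(Y_o)=W(Y_o)$;
\item for every $\rho>0$ there are $\eps>0$ and strategies with delay $\cS_1,\cS_2$ such that, for all $u\in\cU$,
\[
\cF_\eps^+(Y_o,\cS_1(u_2),u_2)\le W(Y_o)+\rho,\qquad \cF_\eps^-(Y_o,u_1,\cS_2(u_1))\ge W(Y_o)-\rho;
\]
\item for every regularization $(g_n)$ and every sequence $Y_n\to Y_o$ in $\cX$, the lower and upper values at $Y_n$ of the game with flux $g_n$ converge to $W(Y_o)$.
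\end{enumerate}
\end{theorem}

By (ii), the same pair of strategies is almost optimal for all sufficiently fine regularizations and for every choice of solution.

We turn to the Isaacs equation. For $Y=(S,I)\in\cX$ and $P\in\E^*=\mathbf H^3(0,1)\times\R$, set
\begin{align*}
\cH_*(Y,P)&=\max_{u_1}\,\min_{u_2}\,\min_b\ \{-\langle F(Y,b),P\rangle-\ell(I,u)\},\\
\cH^*(Y,P)&=\min_{u_2}\,\max_{u_1}\,\max_b\ \{-\langle F(Y,b),P\rangle-\ell(I,u)\},
\end{align*}
where $u\in Q$ and $b$ ranges over the selections of $G_0(\cdot,u)$. By \textbf{(D)}, $\underline g$ and $\overline g$ are affine in $u$, so the order of $u_1$ and $u_2$ is irrelevant. The two Hamiltonians coincide when $S(D)=0$. For smooth $g$ and $S\in\mathbf H^1$, an integration by parts gives the Hamiltonians of~\cite{GRS}. The next definition follows Ishii's treatment of discontinuous equations; see~\cite{BC}.

\begin{definition}
A bounded upper semicontinuous function $W_1\colon\cX\to\R$ is a \emph{sub-solution} if
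\[
\theta W_1(Y)+\cH_*(Y,D\phi(Y))\le0
\]
whenever $\phi\in\mathbf C^1(\E)$ and $W_1-\phi$ has a local maximum on $\cX$ at $Y$. A bounded lower semicontinuous function $W_2\colon\cX\to\R$ is a \emph{super-solution} if
\[
\theta W_2(Y)+\cH^*(Y,D\phi(Y))\ge0
\]
whenever $\phi\in\mathbf C^1(\E)$ and $W_2-\phi$ has a local minimum on $\cX$ at $Y$. A function on $\cX_o$ is a \emph{viscosity solution} if it is the restriction of a sub-solution and also of a super-solution.
\end{definition}

\begin{theorem}\label{th:HJ}
Assume \textup{\textbf{($\alpha$)}-\textbf{(F)}-\textbf{(D)}}. If $W_1$ is a sub-solution and $W_2$ is a super-solution, then $W_1\le W_2$ on $\cX_o$. The value $W$ is the unique viscosity solution.
\end{theorem}

Each term of a smoothing satisfies \textbf{(D)} with $D=\emptyset$, so the corresponding game has a value, whether or not \textbf{(A)} holds.

\begin{theorem}\label{th:sharp}
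Assume \textup{\textbf{($\alpha$)}-\textbf{(F)}} and let $g$ be given by~\eqref{eq:model}.
\begin{enumerate}[label=(\roman*)]
\item If \textup{\textbf{(A)}} holds, then for all parameters and all nonnegative data in $\mathbf L^1\times\R$, the values of every smoothing converge to $W$.
\item If \textup{\textbf{(A)}} fails and \textup{\textbf{(P)}} holds, then there are $\lambda,M_1,M_2$, a smooth datum and two smoothings whose values $W_n^{(1)}$ and $W_n^{(2)}$ at this datum satisfy $\liminf_n\big(W_n^{(2)}-W_n^{(1)}\big)>0$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

We assume \textbf{($\alpha$)}-\textbf{(F)} throughout, and \textbf{(D)} in Sections~\ref{ssec:stab} and~\ref{ssec:game}. We denote by $L$ a Lipschitz constant of $g(\cdot,u)$ on the components of $[0,1]\setminus D$, valid for all $u\in Q$.

\subsection{A one-sided stability estimate}\label{ssec:stab}

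\subsubsection{The Ordinary Differential Equation}

Let $\cM$ be the set of nonincreasing Lipschitz functions $m\colon\R^+\to(0,\infty)$. Below, $m(t)$ is the mass that would remain unvaccinated at time $t$ in the absence of infection. Given $m\in\cM$ and $I_o\ge0$, the problem
\begin{equation}\label{eq:ode}
\dot I=-\beta I+\alpha(I)\e^{-\Lambda}m,\qquad\dot\Lambda=\alpha(I),\qquad I(0)=I_o,\quad\Lambda(0)=0
\end{equation}
has a unique global solution, and $0\le I\le I_o+m(0)$. For fixed $I_o$, set
\[
\cJ(m)=\kappa\int_0^\infty\e^{-\theta t}I(t)\dd t.
\]
By continuous dependence, $\cJ$ is continuous under locally uniform convergence of $m$.

\begin{lemma}\label{lem:SIR}
Let $m\le\bar m$ in $\cM$, and let $I,\bar I$ be given by~\eqref{eq:ode} with the same $I_o$. Then $\int_0^tI\le\int_0^t\bar I$ for all $t$, and $\cJ(m)\le\cJ(\bar m)$. The last inequality is strict if \textup{\textbf{(P)}} holds, $I_o>0$ and $m\ne\bar m$.
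\end{lemma}

\begin{proof}
The case $I_o=0$ is trivial. By continuous dependence, it suffices to prove the first assertion for solutions with $\bar I(0)>I(0)>0$. Both then remain positive. Set
\[
r(t)=\beta\int_0^tI,\qquad c=I+r,\qquad N=c+\e^{-\Lambda}m,
\]
and define $\bar r,\bar c,\bar N$ in the same way. Then
\[
\dot c=\alpha(I)\e^{-\Lambda}m\ge0,\qquad\dot N=\e^{-\Lambda}\dot m\le0,\qquad\dot I=-\beta I+\alpha(I)(N-I-r).
\]
Note that $\bar N(0)>N(0)$. Let $T$ be such that $\bar N\ge N$ on $[0,T]$.

\textbf{Step 1: $\bar r\ge r$ and $\bar c>c$ on $[0,T]$.} We compare the two solutions at equal values of $r$. Let $\tau$ solve $\dot\tau=I(t)/\bar I(\tau)$ with $\tau(0)=0$, so that $\bar r(\tau(t))=r(t)$. Put $\hat I(t)=\bar I(\tau(t))$. As long as $t\le T$ and $\hat I>I$, we have $\tau(t)\le t$. Hence $\tau$ can be continued, and
\[
\bar N(\tau(t))\ge\bar N(t)\ge N(t).
\]
Therefore $\dot I=\Psi(t,I)$ and $\frac{\mathrm d}{\mathrm dt}\hat I\ge\Psi(t,\hat I)$, where
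\[
\Psi(t,x)=I(t)\Big[-\beta+\frac{\alpha(x)}{x}\big(N(t)-x-r(t)\big)\Big].
\]
The function $\Psi$ is locally Lipschitz in $x>0$. By Gronwall's lemma, $\hat I-I$ cannot reach zero on $[0,T]$. Consequently $\bar r(t)\ge\bar r(\tau(t))=r(t)$ and $\bar c(t)\ge\bar c(\tau(t))=\hat I(t)+r(t)>c(t)$.

\textbf{Step 2: $\bar N(T)>N(T)$.} We have $0<\e^{-\Lambda(T)}=1-\int_0^T\dot c/m\le1-\int_0^T\dot c/\bar m$. Thus
\[
N(T)\le c(T)+\bar m(T)\Big(1-\int_0^T\frac{\dot c}{\bar m}\Big).
\]
Replacing $c$ by $\bar c$ on the right gives exactly $\bar N(T)$. With $w=\bar c-c>0$, an integration by parts yields
\[
\bar N(T)-N(T)\ge w(T)-\bar m(T)\int_0^T\frac{\dot w}{\bar m}
=\bar m(T)\Big[\frac{w(0)}{\bar m(0)}+\int_0^Tw\,\Big(\frac1{\bar m}\Big)'\Big]>0.
\]

\textbf{Step 3: Conclusion.} By Step 2, there is no first time at which $\bar N=N$. So Step 1 applies for every $T$, and the first assertion follows. The second follows from $\int_0^\infty\e^{-\theta t}I=\frac\theta\beta\int_0^\infty\e^{-\theta t}r$. Finally, if $\cJ(m)=\cJ(\bar m)$, then $r=\bar r$. Hence $I=\bar I$, $\Lambda=\bar\Lambda$ and $\alpha(I)(m-\bar m)=0$. Under \textbf{(P)} and $I_o>0$, this gives $m=\bar m$.
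\end{proof}

\subsubsection{The Controlled Characteristics}

A \emph{characteristic} for $u\in\cU$ is a Lipschitz curve $x\colon[0,T]\to[0,1]$ with $\dot x\in G_0(x,u(t))$ a.e.

Fix $\varrho>0$ so small that the following holds for each $z\in D^+$. The interval $[z-\varrho,z+\varrho]$ lies in $(0,1)$ and meets $D$ only at $z$. Moreover, for $i=1,2$, if $a_i(z-)>0$ then $a_i>0$ on $[z-\varrho,z)$, and if $a_i(z+)>0$ then $a_i>0$ on $(z,z+\varrho]$. Put $h=\varrho/(1+\|g\|_\infty)$.

For $\eta\in(0,1)$ and $u_i\in\cU_i$, write $v=M_i-u_i$ and define $R_\eta u_i\in\cU_i$ by
\begin{equation}\label{eq:R}
(R_\eta u_i)(t)=M_i-v(t)\min\Big\{1-\eta,\ \frac1\eta\int_{(t-h)^+}^tv(s)\dd s\Big\}.
\end{equation}
The modified control is slightly larger than $u_i$, and it relaxes only gradually after a period of full effort.

\begin{lemma}\label{lem:R}
The map $R_\eta$ is non-anticipating and sequentially weakly$^*$ continuous. Moreover:
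\begin{enumerate}[label=(\roman*)]
\item $R_\eta u_i\ge u_i$, with equality only at times where $u_i=M_i$;
\item if $u_i=M_i$ a.e.\ on $((t_1-h)^+,t_1)$, then $M_i-R_\eta u_i(t)\le M_i^2(t-t_1)/\eta$ for a.e.\ $t>t_1$;
\item $\int_0^\infty\e^{-\theta t}(R_\eta u_i-u_i)\dd t\le\eta\big(M_i/\theta+1/(1-\e^{-\theta h})\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v^n\weak v$, the minimum in~\eqref{eq:R} converges pointwise and boundedly, which gives the continuity. Non-anticipation, (i) and (ii) are immediate. For $t\in[kh,(k+1)h]$ we have
\[
(R_\eta u_i-u_i)(t)\le\eta M_i+v(t)\,\1_{\{\int_{kh}^tv<\eta\}}.
\]
The integral of the last term over this interval is at most $\eta$. Summing over $k$ gives (iii).
\end{proof}

\begin{lemma}\label{lem:order}
Let $u,\tilde u\in\cU$ satisfy
\begin{equation}\label{eq:pair}
\tilde u_1=R_\eta u_1,\qquad u_2=R_\eta\tilde u_2.
\end{equation}
Let $x$ be any characteristic for $u$ and $y$ any characteristic for $\tilde u$, with $x(0)=y(0)\notin D^+$. Then $x\le y$ on $[0,T]$.
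\end{lemma}

\begin{proof}
By Lemma~\ref{lem:R}(i),
\begin{equation}\label{eq:gap}
g(\xi,\tilde u)-g(\xi,u)=a_1(\xi)(\tilde u_1-u_1)+a_2(\xi)(u_2-\tilde u_2),
\end{equation}
and both terms on the right are nonnegative. In particular $\dot x\le\overline g(x,u)$ and $\dot y\ge\underline g(y,u)$. Suppose that the conclusion fails. Set $t^*=\inf\{t:x(t)>y(t)\}$ and $z=x(t^*)=y(t^*)$.

\textbf{Step 1: $z\in D^+$.} Otherwise $\overline g(\xi,u)-\underline g(\zeta,u)\le L(\xi-\zeta)$ for all $\xi>\zeta$ near $z$. Gronwall's lemma, applied to $(x-y)^+$, then gives $x\le y$ for a short time after $t^*$, a contradiction. Hence $z\in D^+$, and so $t^*>0$.

\textbf{Step 2: The curves arrive together.} Let $B=(z-\varrho,z+\varrho)$, and let $t_0$ be the infimum of the times $t\ge0$ such that both curves stay in $B$ during $[t,t^*]$. Since the jump at $z$ is nonnegative,
\[
\underline g(\zeta,u)-\overline g(\xi,u)\ge-L(\zeta-\xi)\qquad\text{for }\xi<\zeta\text{ in }B.
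\]
So a positive gap $y-x$ cannot close in $B$, and therefore $x=y$ on $[t_0,t^*]$. Either $t_0=0$ or $x(t_0)=z\pm\varrho$. In both cases $x(t_0)\ne z$. Let $t_1\in(t_0,t^*]$ be the first time after $t_0$ at which $x=z$. By the choice of $h$, we have $t_0\le(t_1-h)^+$.

The statement is invariant under the reflection $\xi\mapsto1-\xi$, combined with the exchange of the two players and of the two curves. We may thus assume that $x<z$ on $[t_0,t_1)$.

\textbf{Step 3: They arrive with the full effort velocity.} On any time interval where $x=y\notin D$, we have $\dot x=\dot y$, so both terms in~\eqref{eq:gap} vanish at $\xi=x(t)$. By Lemma~\ref{lem:R}(i), at a.e.\ such time
\begin{equation}\label{eq:full}
a_1(x)(M_1-u_1)=a_2(x)(M_2-u_2)=0,\qquad\text{and hence}\qquad\dot x=g(x,M).
\end{equation}
This applies on $(t_0,t_1)$. If $g(z-,M)\le0$, then $\dot x\le L(z-x)$, and $x$ cannot reach $z$ in finite time. Therefore
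\begin{equation}\label{eq:pos}
g(z+,M)\ge g(z-,M)>0.
\end{equation}

\textbf{Step 4: The curve $y$ crosses $z$ at once.} For $\xi\in B$,
\[
\underline g(\xi,\tilde u)\ge g(z-,\tilde u)-L|\xi-z|\ge g(z-,M)-a_1(z-)(M_1-\tilde u_1)-L|\xi-z|.
\]
If $a_1(z-)>0$, then~\eqref{eq:full} and the choice of $\varrho$ give $u_1=M_1$ a.e.\ on $(t_0,t_1)$. Lemma~\ref{lem:R}(ii) then yields $M_1-\tilde u_1(t)=O(t-t_1)$ for $t>t_1$. So, whether or not $a_1(z-)$ vanishes, $\dot y\ge\frac12g(z-,M)$ for a short time after $t_1$. In particular $y>z$ during that time.

\textbf{Step 5: Conclusion.} Suppose that $t_1<t^*$. Then $x=y>z$ just after $t_1$. By~\eqref{eq:full} and~\eqref{eq:pos}, the common curve cannot return to $z$, which contradicts $x(t^*)=z$. Hence $t_1=t^*$. For a short time after $t^*$, the inequality $x>y$ now implies that both points lie in $(z,z+\varrho)$, where $g$ is Lipschitz. Gronwall's lemma gives $x\le y$ during that time, contradicting the definition of $t^*$.
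\end{proof}

\subsubsection{The Mixed System}

We use the following case of the superposition principle~\cite[Theorem~1.1]{BCF}. Let $(\mu_t)_{t\in[0,T]}$ be a weakly continuous curve of positive measures on $[0,1]$. Suppose that it solves $\partial_t\mu+\partial_\xi(b\mu)=c\mu$, against test functions that need not vanish at $\xi=0,1$, with $b$ and $c$ bounded and Borel. Then $\mu_t=\int w(t)\delta_{x(t)}\dd\varsigma(x,w)$, where $\varsigma$ is a finite positive measure concentrated on the solutions of $\dot w=c(t,x)w$ and of $\dot x=b(t,x)$ on $\{w>0\}$.

Apply this to a solution $(S,I)$ to~\eqref{eq:sys}, and let $\pi$ be the image of $w(0)\varsigma$ under $(x,w)\mapsto x$. Then $\pi$ is concentrated on characteristics, its initial marginal is $S_o$, and for $t\le T$
\begin{equation}\label{eq:rep}
S(t)=\e^{-\Lambda(t)}\int\e^{-\int_0^tf(x(s))\dd s}\,\delta_{x(t)}\dd\pi(x),\qquad\Lambda(t)=\int_0^t\alpha(I).
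\end{equation}
Hence $(I,\Lambda)$ solves~\eqref{eq:ode} with
\begin{equation}\label{eq:m}
m(t)=\e^{\Lambda(t)}|S(t)|=\int\e^{-\int_0^tf(x(s))\dd s}\dd\pi(x),
\end{equation}
and $m\in\cM$ unless $S_o=0$. For a Lipschitz flux, $\pi$ is determined by the flow. In that case \eqref{eq:m}, \eqref{eq:ode} and~\eqref{eq:rep} define the unique solution, which stays in $\cX$ because $|S|+I$ is nonincreasing.

\begin{lemma}\label{lem:closure}
Let $\eps_n\to0$, and let $Y^n$ be an $\eps_n$-solution with datum $Y_o\in\cX$ and controls $u^n$. Along a subsequence, $u^n\weak u$ and $Y^n\to Y$ locally uniformly, where $Y$ is a solution with datum $Y_o$ and controls $u$. The costs~\eqref{eq:cost} converge along this subsequence.
\end{lemma}

\begin{proof}
The maps $t\mapsto Y_o+\int_0^tF(Y^n,b^n)$ are equi-Lipschitz. On $[0,1/\eps_n]$ they stay within $\eps_n$ of $Y^n$, which takes values in the compact set $\cX$. By the Ascoli-Arzel\`a theorem, we may assume that $Y^n\to Y=(S,I)$ locally uniformly, with $Y$ continuous, and that $u^n\weak u$. We may also assume that the measures $b^nS^n(t)\dd t$ converge vaguely. Their limit is dominated by $\|g\|_\infty S(t)\dd t$, so it has the form $bS(t)\dd t$. Passing to the limit gives $Y(t)=Y_o+\int_0^tF(Y,b)$.

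It remains to locate $b$. Outside $D$, write
\[
g(\xi,u)=g_c(\xi,u)+\sum_{z\in D}j_z(u)\1_{\{\xi>z\}},
\]
where $g_c$ is Lipschitz in $\xi$ and affine in $u$. Define $g^\delta$ by replacing $\1_{\{\xi>z\}}$ with the continuous ramp that rises from $0$ to $1$ on $[z-\delta,z]$ if $z\in D^+$, and on $[z,z+\delta]$ if $z\in D^-$. The function $g^\delta$ is Lipschitz in $\xi$ and affine in $u$. By \textbf{(D)}(c), $g^\delta\ge\overline g$, and $g^\delta\to\overline g$ pointwise as $\delta\to0$. In particular,
\begin{equation}\label{eq:major}
\max G_\eps(\xi,u)\le g^\delta(\xi,u)+C_\delta\,\eps.
\end{equation}
Let $\psi\ge0$ be continuous with compact support in $\R^+\times[0,1]$. The integral $\int\psi\,g^\delta(\xi,u^n(t))\dd S^n(t)$ is affine in $u^n(t)$, with coefficients that converge pointwise and boundedly in $t$. Therefore
\[
\iint\psi\,b\dd S(t)\dd t\le\iint\psi\,g^\delta(\xi,u(t))\dd S(t)\dd t.
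\]
Letting $\delta\to0$, we obtain $b\le\overline g$ almost everywhere for $S(t)\dd t$. Exchanging the two ramps gives minorants of $\underline g$, and then $b\ge\underline g$. After a change on a null set, $b$ is as required in Definition~\ref{def:sol}. The costs converge because $\ell$ is affine in $(I,u)$.
\end{proof}

\begin{proposition}\label{prop:key}
There is a constant $C_0$ with the following property. Let $Y_o\in\cX_o$, $\eta\in(0,1)$ and $\eps_n\to0$. Let $u^n,\tilde u^n\in\cU$ satisfy
\begin{equation}\label{eq:match}
\tilde u_1^n-R_\eta u_1^n\weak0,\qquad u_2^n-R_\eta\tilde u_2^n\weak0.
\end{equation}
Then
\[
\limsup_{n\to\infty}\big[\cF_{\eps_n}^+(Y_o,\tilde u^n)-\cF_{\eps_n}^-(Y_o,u^n)\big]\le C_0\eta.
\]
\end{proposition}

\begin{proof}
First note that solutions exist for all data and controls. Indeed, interpolating each $a_i$ linearly on $[z-1/n,z+1/n]$, for $z\in D$, defines a regularization, to which Remark~\ref{rmk:reg} and Lemma~\ref{lem:closure} apply.

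Choose $\eps_n$-solutions whose costs are within $1/n$ of $\cF_{\eps_n}^+(Y_o,\tilde u^n)$ and $\cF_{\eps_n}^-(Y_o,u^n)$. By Lemma~\ref{lem:closure}, the upper limit is the difference of the costs of two solutions $\tilde Y$ and $Y$ with datum $Y_o$. Their controls $\tilde u$ and $u$ satisfy~\eqref{eq:pair}, by the weak$^*$ continuity of $R_\eta$.

Disintegrate the measures $\pi$ and $\tilde\pi$ of~\eqref{eq:rep} with respect to the initial point. Since $S_o(D^+)=0$, Lemma~\ref{lem:order} applies at $S_o$-a.e.\ initial point. As $f$ is nondecreasing, \eqref{eq:m} gives $\tilde m\le m$. Lemma~\ref{lem:SIR} then yields
\[
\int_0^\infty\e^{-\theta t}\tilde I\dd t\le\int_0^\infty\e^{-\theta t}I\dd t,
\]
which is trivially true also when $S_o=0$. The remaining part of $\ell$ is affine in $u$. By Lemma~\ref{lem:R}(iii), it contributes at most $C_0\eta$.
\end{proof}

\subsection{Two-player game}\label{ssec:game}

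\subsubsection{Existence of the value}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:value}}]
The existence of solutions has just been proved. Fix $Y_o\in\cX_o$ and omit it from the notation.

\textbf{Step 1: A discrete game.} Consider controls that vanish after time $n$, and split $[0,n]$ into $n^2$ intervals of length $1/n$. In round $k$, the first player chooses the restriction $u_1^{[k]}$ of his control to the $k$-th interval, and then the second player chooses $u_2^{[k]}$. Set
\[
w_n=\inf_{u_1^{[1]}}\,\sup_{u_2^{[1]}}\cdots\inf_{u_1^{[n^2]}}\,\sup_{u_2^{[n^2]}}\cF_0^-(u_1,u_2).
\]
Choosing an $n^{-3}$-optimal move in each round defines maps $\Sigma_1^n$ and $\Sigma_2^n$ such that, for all these controls,
\[
\cF_0^-(\Sigma_1^n(u_2),u_2)\le w_n+\tfrac1n,\qquad\cF_0^-(u_1,\Sigma_2^n(u_1))\ge w_n-\tfrac1n.
\]
The output of either map on $[0,t]$ depends only on its input on $[0,t+1/n]$.

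\textbf{Step 2: Strategies with delay.} Let $(T_nv)(t)=v(t-2/n)$ on $[2/n,n]$ and $T_nv=0$ elsewhere. Since translations are continuous in $\mathbf L^1$, we have $T_nv^n-v^n\weak0$ for every bounded sequence $v^n$ in $\mathbf L^\infty$. The strategies
\[
\cS_i^n=R_\eta\circ\Sigma_i^n\circ T_n\circ R_\eta,\qquad i=1,2,
\]
have delay $1/n$.

Given any sequence $\tilde u_2^n$, put $u_2^n=T_nR_\eta\tilde u_2^n$, $u_1^n=\Sigma_1^n(u_2^n)$ and $\tilde u_1^n=R_\eta u_1^n=\cS_1^n(\tilde u_2^n)$. Then~\eqref{eq:match} holds, and $\cF_{1/n}^-(u^n)\le w_n+1/n$. Proposition~\ref{prop:key} gives
\[
\sup_{u_2}\cF_{1/n}^+(\cS_1^n(u_2),u_2)\le w_n+C_0\eta+o(1).
\]
Similarly, given any sequence $u_1^n$, put $\tilde u_1^n=T_nR_\eta u_1^n$, $\tilde u_2^n=\Sigma_2^n(\tilde u_1^n)$ and $u_2^n=R_\eta\tilde u_2^n=\cS_2^n(u_1^n)$. Then~\eqref{eq:match} holds, and $\cF_{1/n}^+(\tilde u^n)\ge w_n-1/n$. Hence
\[
\inf_{u_1}\cF_{1/n}^-(u_1,\cS_2^n(u_1))\ge w_n-C_0\eta-o(1).
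\]
Given $\rho>0$, take $\eta$ small and then $n$ large. We obtain $w\in\R$, $\eps>0$ and strategies with delay such that
\begin{equation}\label{eq:saddle}
\cF_\eps^+(\cS_1(u_2),u_2)\le w+\rho,\qquad\cF_\eps^-(u_1,\cS_2(u_1))\ge w-\rho\qquad\text{for all }u\in\cU.
\end{equation}

\textbf{Step 3: Conclusion.} Let $\Phi\colon\cU\to\R$ be any payoff with $\cF_\eps^--\rho\le\Phi\le\cF_\eps^++\rho$. We claim that its lower and upper values lie in $[w-2\rho,w+2\rho]$.

The lower value is at most $w+2\rho$ because $\cS_1\in\Gamma$. Given any $\cS\in\Gamma$, the delay of $\cS_2$ allows us to construct, one interval at a time, a pair $u$ with $u_1=\cS(u_2)$ and $u_2=\cS_2(u_1)$. By~\eqref{eq:saddle}, $\Phi(\cS(u_2),u_2)\ge w-2\rho$. So the lower value is at least $w-2\rho$. The argument for the upper value is symmetric, and the claim follows.

Apply the claim to $\Phi=\cF_0^\pm$. Since $\rho$ is arbitrary, the four values coincide. This proves (i) and defines $W(Y_o)$. Since $|W(Y_o)-w|\le2\rho$, \eqref{eq:saddle} gives (ii). The claim also applies to $\Phi=\cF_0^-(Y_o',\cdot)$ when $\|Y_o'-Y_o\|\le\eps$, which proves that $W$ is continuous. Finally, $\int_0^1g_n\dd\xi\to\int_0^1g\dd\xi$ uniformly on $Q$. By Remark~\ref{rmk:reg}, the claim applies for large $n$ to the payoff with flux $g_n$ and datum $Y_n$. This proves (iii).
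\end{proof}

\subsubsection{Hamilton-Jacobi equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:HJ}}]
\textbf{Comparison.} Fix $Y_o\in\cX_o$, $\eta\in(0,1)$ and a large integer $n$. Put $\delta=n^{-2}$, and let $(\cdot,\cdot)$ be the scalar product of $\E$. We construct two sequences $Z_k,\tilde Z_k\in\E$, both starting at $Y_o$, and two pairs of controls $u,\tilde u$ that are constant on each interval $[k\delta,(k+1)\delta)$.

Suppose that the construction has reached time $k\delta$. On the next interval, let $u_2$ and $\tilde u_1$ be the mean values of $R_\eta\tilde u_2$ and $R_\eta u_1$ over the preceding interval, or zero if $k=0$. These means are known, because $R_\eta$ is non-anticipating. By compactness, we can choose
\[
Y_k\in\operatorname*{argmin}_{Y\in\cX}\big\{W_2(Y)+n\|Y-Z_k\|^2\big\},\qquad
\tilde Y_k\in\operatorname*{argmax}_{Y\in\cX}\big\{W_1(Y)-n\|Y-\tilde Z_k\|^2\big\}.
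\]
Call $\omega_k$ this minimum and $\tilde\omega_k$ this maximum. For the prescribed $u_2$, the super-solution property provides $u_1$ and a selection $b$ of $G_0(\cdot,u)$ such that $F_k=F(Y_k,b)$ and $\ell_k=\ell(I_k,u)$ satisfy
\[
2n(Z_k-Y_k,F_k)+\ell_k\le\theta W_2(Y_k)\le\theta\omega_k.
\]
For the prescribed $\tilde u_1$, the sub-solution property provides $\tilde u_2$ and $\tilde b$ such that, with the analogous notation,
\[
2n(\tilde Y_k-\tilde Z_k,\tilde F_k)+\tilde\ell_k\ge\theta W_1(\tilde Y_k)\ge\theta\tilde\omega_k.
\]
Set $Z_{k+1}=Z_k+\delta F_k$ and $\tilde Z_{k+1}=\tilde Z_k+\delta\tilde F_k$.

Use $Y_k$ as a competitor in the definition of $\omega_{k+1}$. Since $F_k$ is bounded and $n\delta^2=\delta/n$,
\[
\omega_{k+1}\le\omega_k+2n\delta(Z_k-Y_k,F_k)+n\delta^2\|F_k\|^2\le(1+\theta\delta)\omega_k-\delta\ell_k+C\delta/n.
\]
As $\omega_0\le W_2(Y_o)$, summation gives
\begin{equation}\label{eq:sum}
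(1+\theta\delta)^{-k}\omega_k+\sum_{j<k}\delta(1+\theta\delta)^{-j-1}\ell_j\le W_2(Y_o)+\frac{C}{\theta n}.
\end{equation}
Since $W_2$ and $\ell$ are bounded, it follows that $n\|Y_k-Z_k\|^2\le C\e^{\theta k\delta}$. Thus the step function equal to $Y_k$ on $[k\delta,(k+1)\delta)$ satisfies the equation in Definition~\ref{def:sol} up to an error $C\e^{\theta t/2}n^{-1/2}$. For large $n$, it is therefore an $\eps_n$-solution with $\eps_n=2\theta/\log n$.

Let $k\to\infty$ in~\eqref{eq:sum}, using $\omega_k\ge\inf W_2$. As $n\to\infty$, the step function with values $(1+\theta\delta)^{-j-1}$ tends to $\e^{-\theta t}$ in $\mathbf L^1(\R^+)$. Writing $u^n,\tilde u^n$ for the controls we have constructed, we get
\[
\cF_{\eps_n}^-(Y_o,u^n)\le W_2(Y_o)+o(1).
\]
In the same way, $\tilde\omega_{k+1}\ge(1+\theta\delta)\tilde\omega_k-\delta\tilde\ell_k-C\delta/n$ and $\tilde\omega_0\ge W_1(Y_o)$, so that
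\[
\cF_{\eps_n}^+(Y_o,\tilde u^n)\ge W_1(Y_o)-o(1).
\]
The two differences in~\eqref{eq:match} are bounded and have primitives of size $O(\delta)$, so~\eqref{eq:match} holds. Proposition~\ref{prop:key} gives $W_1(Y_o)\le W_2(Y_o)+C_0\eta$. Let $\eta\to0$.

\textbf{The value is a solution.} Let $g_n$ be the regularization by linear interpolation, and let $\ell_n$ be its running cost. The flux $g_n$ satisfies \textbf{(D)} with $D=\emptyset$. By Theorem~\ref{th:value}, its lower and upper values equal a continuous function $W^n$ on $\cX$, and these functions are uniformly bounded. The dynamic programming principle of~\cite[Theorem~2.9]{GRS} holds for both values, since its proof uses only uniqueness and concatenation of solutions. Testing it with a constant strategy $u_1$ gives
\[
W^n(Y)\le\sup_{u_2\in\cU_2}\Big\{\int_0^t\e^{-\theta s}\ell_n(I(s),u_1,u_2(s))\dd s+\e^{-\theta t}W^n(Y(t))\Big\}.
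\]
The trajectories are equi-Lipschitz in $\E$, and $(Y,u,P)\mapsto\langle F(Y,g_n(\cdot,u)),P\rangle$ is continuous. Suppose that $W^n-\phi$ has a local maximum at $Y$. Applying the chain rule to $\phi(Y(t))$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:subn}
\theta W^n(Y)\le\max_{u_2}\big\{\langle F(Y,g_n(\cdot,u)),D\phi(Y)\rangle+\ell_n(I,u)\big\}\qquad\text{for every }u_1\in[0,M_1].
\end{equation}

We now take the half-relaxed limit $\overline W(Y)=\limsup_{n\to\infty,\,Y'\to Y}W^n(Y')$ of Barles and Perthame; see~\cite{BCD}. It is bounded and upper semicontinuous, and it equals $W$ on $\cX_o$ by Theorem~\ref{th:value}(iii). Let $\overline W-\phi$ have a local maximum at $Y=(S,I)$. Adding $\|\cdot-Y\|^2$ to $\phi$, we may assume that the maximum is strict. By compactness, along a subsequence there are local maximum points $Y_n=(S_n,I_n)\to Y$ of $W^n-\phi$ with $W^n(Y_n)\to\overline W(Y)$.

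Fix $u_1$, and let $u_2^n$ attain the maximum in~\eqref{eq:subn} at $Y_n$. We may assume that $u_2^n\to u_2$. Write $D\phi(Y_n)=(p_n,q_n)$ and $D\phi(Y)=(p,q)$, so that $p_n\to p$ in $\mathbf C^1$. Use~\eqref{eq:major} and the corresponding minorants, and let $n\to\infty$ and then $\delta\to0$. This gives
\[
\limsup_{n\to\infty}\int g_n(\xi,u_1,u_2^n)\,p_n'\dd S_n\le\int\big[\overline g(\xi,u)(p')^+-\underline g(\xi,u)(p')^-\big]\dd S=\max_b\int b\,p'\dd S.
\]
The other terms in~\eqref{eq:subn} converge. Since $u_1$ is arbitrary, $\theta\overline W(Y)+\cH_*(Y,D\phi(Y))\le0$. So $\overline W$ is a sub-solution.

Testing the principle for the upper value with a constant strategy $u_2$, the same argument shows that the lower half-relaxed limit is a super-solution equal to $W$ on $\cX_o$. Hence $W$ is a viscosity solution. It is unique by comparison.
\end{proof}

\subsection{The model flux}

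In this part, $\sigma(\xi)=\xi(1-\xi)$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ill}}]
For $u=M$, the velocity is $\sigma(\xi)\xi>0$ on $(0.1,0.45)$, and it is $\sigma(\xi)(\xi-\frac12)<0$ on $(0,0.1)\cup(0.45,0.5)$. Use $u=M$ until a time $t_1$ at which all the mass has reached $0.45$. Then use $u=(0,0)$ until the time $t_2$ at which this Dirac mass reaches $0.1$. Afterwards, use $u=M$ again.

At time $t_2$, any fraction of the mass may leave to the left while the rest returns to $0.45$. Each choice gives a solution through~\eqref{eq:m}, \eqref{eq:ode} and~\eqref{eq:rep}, with $b$ the point of $G_0$ closest to zero. The corresponding functions $m$ are ordered and distinct. By Lemma~\ref{lem:SIR}, so are the costs.

Now smooth the jump at $0.45$ within distance $n^{-2}$. Place the transition of $\chi_{1,n}$ near $0.1$ either in $[0.1-\frac2n,0.1-\frac1n]$ or in $[0.1+\frac1n,0.1+\frac2n]$. At time $t_1$, the mass lies within $n^{-2}$ of $0.45$. On $[t_1,t_2]$ the velocity is smooth and independent of $n$, so at time $t_2$ the mass lies within $Cn^{-2}$ of $0.1$. For large $n$, all of it then moves to the right in the first case and to the left in the second. The costs converge to those of the two extreme solutions above.
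\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sharp}}]
Item (i) follows from Theorem~\ref{th:value} and Remark~\ref{rmk:reg}. We prove (ii), with $I_o=1$ and $|S_o|=1$. The payoff of a smoothed game is
\[
\cJ(m)+\int_0^\infty\e^{-\theta t}(c_1u_1+c_2u_2)\dd t,
\]
where
\[
c_1=\kappa-\frac{1-\lambda}{M_1}\int_0^1\sigma\chi_{1,n},\qquad c_2=\frac{\lambda}{M_2}\int_0^1\sigma\chi_{2,n}-1.
\]
As $n\to\infty$, these coefficients have limits that do not depend on the smoothing. By comparison of characteristics and Lemma~\ref{lem:SIR}, $\cJ(m)$ is nonincreasing in $u_1$ and nondecreasing in $u_2$. If $M_1$ is small, then $c_1<0$, so $u_1\equiv M_1$ is a best reply to every control. If $M_2$ is small, then $c_2>0$, and the same is true of $u_2\equiv M_2$.

Let $z\in(0,1)$ violate \textbf{(A)}. Choose $\varrho\in(0,1/6)$ so that $B=[z-\varrho,z+\varrho]$ lies in $(0,1)$ and contains no other endpoint. Put $z_n=z-1/n$ if $z$ is a common left endpoint, and $z_n=z+1/n$ if it is a common right endpoint. On $B$, choose smooth profiles $0\le\check\chi\le\hat\chi\le1$ such that:
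\begin{itemize}
\item both equal $1$ on $A_1\cap B=A_2\cap B$, and vanish at distance greater than $2/n$ from this set;
\item $\hat\chi=1$ on the closed interval between $z$ and $z_n$, while $\check\chi(z_n)=0$.
\end{itemize}
For $k=1,2$, smoothing $k$ assigns $\hat\chi$ to player $k$ and $\check\chi$ to his opponent. The two smoothings agree outside $B$. Below, $n$ is large and $c>0$ is independent of $n$.

\textbf{Case 1: $z\ne1/2$.} Take $\lambda=1/2$, $S_o\equiv1$, $\varrho<|z-\frac12|$, and $M_1,M_2$ small. Each value is then the payoff at $u\equiv M$. On $B$, the velocity is
\[
\sigma(\xi)\big(\xi-\tfrac12\pm\tfrac12(\hat\chi-\check\chi)\big),
\]
with the plus sign for smoothing 1. Hence the characteristics are ordered, and $m_n^{(1)}\le m_n^{(2)}$.

If $z<1/2$, the first velocity is positive at $z_n$, while the second is at most $-c$ on $B$. Characteristics starting in $[z+\varrho/2,z+\varrho]$ thus stay above $z_n$ in the first game. In the second game, they lie below $z-\varrho$ after time $2\varrho/c$.

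If $z>1/2$, the second velocity is negative at $z_n$, while the first is at least $c$ on $B$. Characteristics starting in $[z-\varrho,z-\varrho/2]$ stay below $z_n$ in the second game. In the first game, they lie above $z+\varrho$ after time $2\varrho/c$.

In both cases, \textbf{(P)} implies that $m_n^{(2)}-m_n^{(1)}$ is bounded away from zero at time $1+2\varrho/c$. The functions $m_n^{(k)}$ are equi-Lipschitz and lie between $\e^{-t}$ and $1$. Applying Lemma~\ref{lem:SIR} to their limits along subsequences, we obtain $\liminf_n\big(\cJ(m_n^{(2)})-\cJ(m_n^{(1)})\big)>0$, as required.

\textbf{Case 2: $z=1/2$ is a common left endpoint.} Take $\lambda=2/3$, $M_1$ small, and $M_2$ so large that $c_2\le-1/2$. Let $S_o$ be smooth and supported in $[z,z+s]$, where $s\in(0,\varrho)$ will be chosen last. Then
\[
W_n^{(k)}=\frac{c_1M_1}{\theta}+P_n^{(k)},\qquad P_n^{(k)}=\sup_{u_2}\Big\{\cJ(m)+c_2\int_0^\infty\e^{-\theta t}u_2\dd t\Big\}\quad\text{with }u_1\equiv M_1.
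\]
Let $m_*(t)=\e^{-f(z)t}$.

In smoothing 2, the velocity for $u_2=M_2$ is at most $-c$ on $[z_n,z+\varrho]$. At $z_n$ it is negative for every $u_2$. So the second player can move all the mass below $z_n$ in time $t_s=(s+1/n)/c$ and then stop, and the mass never returns. This gives $m\ge\e^{-t_s}m_*$, at a cost of at most $M_2t_s$. Hence
\begin{equation}\label{eq:P2}
\liminf_nP_n^{(2)}\ge\cJ(\e^{-s/c}m_*)-M_2s/c.
\end{equation}

In smoothing 1, the velocity at $z_n$ is positive for every $u_2$, so the mass stays above $z_n$. On $[z_n,z+\varrho]$ the velocity is at least $c-u_2/M_2$. Thus every characteristic starting in the support of $S_o$ satisfies
\[
x(t)\ge z+\min\{ct,\varrho\}-\frac1{M_2}\int_0^tu_2.
\]
Put $d=\frac12\min\{c/2,\varrho\}$. If $\int_0^1u_2\ge M_2d$, the second player pays at least $\frac12\e^{-\theta}M_2d$, while $m(t)\le\e^{-f(z_n)t}$. Otherwise $x\ge z+d$ on $[\frac12,1]$, and so
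\[
m(t)\le\exp\Big(-\int_0^tf\big(z_n+d\,\1_{[1/2,1]}(\tau)\big)\dd\tau\Big).
\]
The right-hand side converges to a function $m_\sharp\le m_*$ with $m_\sharp\ne m_*$, and $\cJ(m_\sharp)<\cJ(m_*)$ by Lemma~\ref{lem:SIR}. Combining the two alternatives,
\[
\limsup_nP_n^{(1)}\le\cJ(m_*)-\gamma,
\]
where $\gamma>0$ does not depend on $s$. The right-hand side of~\eqref{eq:P2} tends to $\cJ(m_*)$ as $s\to0$, so it suffices to take $s$ small.

\textbf{Case 3: $z=1/2$ is a common right endpoint.} Take $\lambda=1/3$, $M_2$ small, $M_1$ so large that $c_1\ge\kappa/2$, and $S_o$ supported in $[z-s,z]$. The argument of Case 2 applies with the players and the directions exchanged. In smoothing 1, the first player moves all the mass permanently above $z_n$ in time $O(s+1/n)$. In smoothing 2, the mass stays below $z_n$, and he either pays a fixed amount or lets it fall below $z-d$ during $[\frac12,1]$. Apart from the common term $c_2M_2/\theta$, the upper limit of the first value is at most $\cJ(m_*)+o(1)$ as $s\to0$, while the lower limit of the second is at least $\cJ(m_*)+\gamma$.
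\end{proof}

\end{document}
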